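# ON THE HILL–ZIPF RULE FOR TUNING MOVING WINDOW ESTIMATORS OF THE CONDITIONAL TAIL INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract** – Moving window estimators of the conditional tail index can be tuned by minimizing the distance between the Hill and Zipf estimators over $q$ windows. We study the asymptotic behavior of this rule. For a given undersmoothing bandwidth, it achieves the optimal rate of convergence if and only if $q\neq2$. Limit distributions are obtained for every $q$. With two windows, the optimal rate is raised to a random power, whose distribution on $(1/2,1)$ is explicit. When the bandwidth is selected as well and $q$ is large, the rule can oversmooth by a power of the sample size.

## 1. Introduction

When a heavy-tailed variable is observed together with a covariate, its tail index at a point $t$ can be estimated from the $k$ largest responses whose covariates lie within a distance $h$ of $t$. Gardes and Girard [9] introduced this moving window approach and studied it for nonrandom $h$ and $k$. In their application, they choose the pair for which the conditional Hill and Zipf estimators are closest, uniformly over $q$ values of $t$. The same device is applied to extreme quantiles in [10]. It needs no critical value, no resampling and no estimate of the second order parameter. To our knowledge, what it selects has not been studied theoretically.

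Without covariates, many ways of choosing $k$ are available, see [1] for a review. The bootstrap method of [4] and the sequential methods of [6, 11] also rely on contrasts between estimators, but they estimate the mean square of the contrast or compare it with a critical value. Adaptive risk bounds are proved in [2, 3]. The closest work is that of Drees, Janßen, Resnick and Wang [5], who study the minimizer of a Kolmogorov–Smirnov distance. They obtain its limit distribution for Pareto samples, provided that the limiting process has a unique minimizer.

The Hill–Zipf difference is finite dimensional, so it can be very small by accident. We show that it behaves like a $q$-dimensional Brownian motion with drift, run in time $1/k$. The rule looks for the closest approach of this motion to the origin, and three regimes result. For $q\ge3$, the motion is transient and the selected $k$ has the optimal order. For $q=1$, the order is again optimal, and the limit is governed by a local time. For $q=2$, the selected $k$ is too small by a random power of the sample size. The last two cases are related to the return times of ordinary random walks to small neighborhoods, studied in [17, 18].

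The rule is defined in Section 2 and its limit distributions are given in Section 3. Section 4 deals with a large number of windows and with the selection of the bandwidth. Proofs are collected in Section 5.

## 2. The selection rule

Let $x_1,\dots,x_n$ be nonrandom points of a metric space $(E,d)$. The responses $Y_1,\dots,Y_n$ are positive and independent, and the survival function $\bar F(\cdot,x_l)$ of $Y_l$ is regularly varying with index $-1/\gamma(x_l)<0$. Fix distinct points $t_1,\dots,t_q$ and write $\gamma_j=\gamma(t_j)$, $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_q)$.

Let $m_j=m_j(h)$ be the number of design points in the closed ball $B(t_j,h)$, and let $Z^j_1\ge Z^j_2\ge\dots$ be the corresponding responses. The rescaled log-spacings $C_i^j=i\log(Z^j_i/Z^j_{i+1})$ form vectors $C_i\in\mathbb R^q$. The Hill and Zipf estimators of [9] are
$$
\hat\gamma^{H}_k=\frac1k\sum_{i=1}^kC_i,\qquad
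\hat\gamma^{Z}_k=\frac1{a_k}\sum_{i=1}^k\Big(\sum_{l=i+1}^k\frac1l\Big)C_i,\qquad a_k=k-\sum_{l=1}^k\frac1l .
$$
Let $D_k=\hat\gamma^H_k-\hat\gamma^Z_k$ and let $\|\cdot\|$ be the maximum norm. For a given $h$ and an upper limit $\bar k$, the rule is
$$
\hat k=\mathop{\rm argmin}_{2\le k\le\bar k}\|D_k\|,\qquad \hat\gamma=\hat\gamma^H_{\hat k}. \tag{1}
$$

## 3. Main results

**Assumptions on the conditional distribution.** We suppose that each conditional distribution has a density $f(\cdot,x)$, and we put $g(y,x)=\bar F(y,x)/(yf(y,x))$.

**(A.1)** There are $\beta>0$ and $b_1,\dots,b_q$, not all zero, such that for each $j$,
$$g(y,t_j)=\gamma_j+(b_j+o(1))\bar F(y,t_j)^\beta\quad\text{as } y\to\infty.$$

**(A.2)** There are positive constants $y_0,\alpha,K_0$ such that, for $y\ge y_0$, each $j$ and $x\in B(t_j,1)$,
$$
|g(y,x)-g(y,t_j)|+\left|\frac{\log\bar F(y,x)}{\log\bar F(y,t_j)}-1\right|\le K_0\,d^\alpha(x,t_j).
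$$

Condition (A.1) is Hall's model in von Mises form. It covers the Burr and Fréchet distributions. The second order parameter may vary with $j$, and $-\beta$ is its largest value.

**Assumptions on the sequences.**

**(B)** We have $h\to0$ and $m_j/m\to\pi_j\in(0,\infty)$ for some sequence $m\to\infty$. With $N=\lfloor m^{2\beta/(1+2\beta)}\rfloor$,
$$N^{1/2}h^\alpha\to0,\qquad \bar k/m\to0,\qquad \bar k/N\to\infty.$$

Here $N$ is the order of the best nonrandom $k$, and $N^{-1/2}$ is the optimal rate of Hall and Welsh [12] for $m$ observations. The first limit is the bandwidth condition of [9, Theorem 2] at $k=N$. The choice $\bar k=\lfloor m/\log m\rfloor$ is admissible for every $\beta$.

Let $W$ be a standard Brownian motion in $\mathbb R^q$ and
$$\widetilde W(s)=W(s)-\int_0^s\frac{W(u)}u\,du=\int_0^s\big(1+\log(u/s)\big)\,dW(u).$$
A covariance computation gives the classical facts that $\widetilde W$ is a standard Brownian motion and that $\widetilde W(s)$ is independent of $W(s)$, see [13]. Let $\lambda_j=b_j\pi_j^{-\beta}$. With products taken coordinatewise, define
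$$
G(s)=\boldsymbol\gamma W(s)+\frac{\lambda s^{1+\beta}}{1+\beta},\qquad
X(s)=G(s)-\int_0^s\frac{G(u)}u\,du=\boldsymbol\gamma\widetilde W(s)+\frac{\beta\lambda s^{1+\beta}}{(1+\beta)^2}.
$$
When $q=1$, let $L$ be the local time of $X$ at zero. Since $|X(s)|\to\infty$, we have $0<\int_0^\infty s\,dL(s)<\infty$ almost surely.

**Theorem 1.** *Suppose (A.1), (A.2) and (B) hold, and $q\ne2$. Then*
$$
\Big(\hat k/N,\ N^{1/2}(\hat\gamma-\boldsymbol\gamma)\Big)\xrightarrow{d}\big(S,\ G(S)/S\big),
$$
*where $S\in(0,\infty)$ is defined as follows.*

*(i) If $q\ge3$, $S$ is the almost surely unique minimizer of $\|X(s)\|/s$.*

*(ii) If $q=1$, the conditional distribution of $S$ given $G$ is $s\,dL(s)\big/\int_0^\infty u\,dL(u)$.*

Thus the rule attains the optimal rate without knowing $\beta$. This is a statement about a fixed distribution, so it is compatible with the iterated logarithm that uniform adaptation costs [3]. In case (ii), the limiting criterion has uncountably many zeros, and the discreteness of $k$ decides between them.

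The next result shows that the exclusion of $q=2$ is necessary.

**Theorem 2.** *Suppose (A.1), (A.2) and (B) hold, and $q=2$. Then, for $j=1,2$,*
$$
\left(\frac{\log\hat k}{\log N},\ \frac{\log|\hat\gamma_j-\gamma_j|}{\log N}\right)\xrightarrow{d}\left(V,-\frac V2\right),
$$
*where $V$ has the continuous distribution function*
$$
\mathbb P(V\le v)=\frac{2v-1+(2-2v)\log(2-2v)}{v},\qquad \tfrac12\le v<1. \tag{2}
$$
*In particular, $N^{1/2}|\hat\gamma_j-\gamma_j|\to\infty$ in probability.*

The distribution of $V$ involves no parameter of the model, and its median is about $0.89$. Two windows tuned separately thus reach the optimal rate, while tuning them together loses it in both. Adding a third window restores it.

If the minimum in (1) is also taken over a fixed number of bandwidth sequences satisfying (B) with the same $m$, the outcome is one of finitely many estimators covered by these theorems. The dichotomy between $q=2$ and $q\ne2$ therefore persists.

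## 4. Discussion on the use of many windows

### 4.1. Comparison with the oracle

For large $q$, the loss with respect to the best choice of $k$ for the observed sample becomes deterministic.

**Corollary 1.** *Under the assumptions of Theorem 1(i), suppose that $\gamma_j$ and $\lambda_j$ do not depend on $j$. Then*
$$\|\hat\gamma-\boldsymbol\gamma\|\Big/\min_{2\le k\le\bar k}\|\hat\gamma^H_k-\boldsymbol\gamma\|$$
*converges in distribution as $n\to\infty$. As $q\to\infty$, its limit converges in probability to*
$$
\Big(\frac\beta{1+\beta}\Big)^{1/(1+2\beta)}\Big(1+\frac1{\beta(1+2\beta)}\Big).
$$

This factor is about $1.155$, $1.058$ and $1.014$ for $\beta=1/2$, $1$ and $2$.

### 4.2. Selection of the bandwidth

The conclusion is less favorable for $h$. We take the conditional Pareto model of [9, Corollary 2], with $E=\mathbb R^p$.

**(C.1)** $\bar F(y,x)=y^{-1/\gamma(x)}$ for $y\ge1$, where $\gamma$ is $\alpha$-Lipschitzian and bounded away from zero.

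**(C.2)** For some $h_0>0$, the balls $B(t_j,h_0)$ are disjoint, and the ratios $m_j(h)/(nh^p)$ lie between two positive constants for $n^{-1/p}\log n\le h\le h_0$.

Let $(\hat h,\hat k)$ minimize $\|D_k\|$ over all $h\le h_0$ and $2\le k<\min_jm_j(h)$, and let $\hat\gamma$ be the corresponding Hill estimator. Put
$$\kappa_q=\frac1{q+2}\Big(\frac{4\alpha q}{p+4\alpha}-2\Big).$$

**Theorem 3.** *Suppose (C.1) and (C.2) hold, and let $2\alpha/(p+2\alpha)<\kappa<\kappa_q$. With probability tending to one, $\hat h\ge n^{-(1-\kappa)/p}$. If, moreover, $\gamma(x)\ge\gamma_1+c_0d^\alpha(x,t_1)$ on $B(t_1,h_0)$ for some $c_0>0$, then*
$$\mathbb P\big(\hat\gamma_1-\gamma_1\ge n^{-\alpha(1-\kappa)/p}\big)\to1.$$

The rate $n^{-\alpha/(p+2\alpha)}$, available with nonrandom parameters, is then missed by a power of $n$. For $p=2$ and $\alpha=1$, the theorem applies when $q\ge19$. As $q$ grows, the exponent approaches $\alpha/(p+4\alpha)$. The reason is that variations of $\gamma$ inside a window bias both estimators by $O(h^\alpha)$, but shift their difference by only $O(h^{2\alpha})$.

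We do not treat unrestricted bandwidth selection for small $q$, nor overlapping windows such as those in the application of [9].

## 5. Proofs

The letters $K$ and $c$ denote positive constants which may change from line to line. For the standard properties of Brownian motion used below, see [19].

### 5.1. Preliminary results

Let $R_k=\sum_{i\le k}(C_i-\boldsymbol\gamma)$ and $w_{i,k}=1-(k/a_k)\sum_{l=i+1}^k1/l$. Then
$$
kD_k=\sum_{i=1}^kw_{i,k}C_i=R_k-\frac k{a_k}\sum_{l=2}^k\frac{R_{l-1}}l. \tag{3}
$$
We have $k/a_k=1+O(k^{-1}\log k)$ and $a_k\ge k/4$. Moreover,
$$
\sum_iw_{i,k}=0,\qquad |w_{i,k}|\le1+4\log(k/i),\qquad w_{i,k}\ge\tfrac12\ \text{ for } 8k/9\le i\le k. \tag{4}
$$

The first lemma bounds the probability that $D_k$ is small.

**Lemma 1.** *Let $F_i$ be independent standard exponential variables and let $\sigma_i\ge\sigma>0$ be constants. For $k\ge2$ and $0\le k'<k$, the density of $\sum_{i\le k}w_{i,k}\sigma_iF_i$ given $F_1,\dots,F_{k'}$ is at most $K/(\sigma\sqrt{k-k'})$.*

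**Proof** – By (4), the number $\nu$ of indices $i>k'$ with $w_{i,k}\ge1/2$ is at least $(k-k')/9$. The case $\nu=1$ is immediate. Otherwise, the conditional characteristic function is bounded in modulus by $(1+\sigma^2u^2/4)^{-\nu/2}$, whose integral is at most $K/(\sigma\sqrt\nu)$. ∎

Let $Q_\lambda$ be the law under which the $C_i^j$, $i\le AN$, are independent exponential variables with means
$$\mu_i^j=\gamma_j+\lambda_jN^{-1/2}(i/N)^\beta,$$
where $A$ is a fixed positive integer. Since the rule is sensitive to very small perturbations, we need an approximation in total variation. Approximations of this type for extremes are developed in [8]. The stopping argument below follows [14].

**Lemma 2.** *Suppose (A.1), (A.2) and (B) hold.*

*(i) The total variation distance between the law of $(C_i)_{i\le AN}$ and $Q_\lambda$ tends to zero.*

*(ii) Uniformly in $N\le k\le\bar k$, with $s=k/N$,*
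$$
\sqrt N(\hat\gamma^H_k-\boldsymbol\gamma)=\frac{\lambda+o_P(1)}{1+\beta}s^\beta+O_P(1),\qquad
\sqrt ND_k=\frac{\beta\lambda+o_P(1)}{(1+\beta)^2}s^\beta+O_P(1).
$$

**Proof** – The windows are eventually disjoint, hence independent. We consider window $j$ and omit this index, except in $m_j$. After enlarging $y_0$, we have $g(y,x)\in[\gamma/2,2\gamma]$ for $y\ge y_0$, $x\in B(t,h)$ and large $n$.

Let $\mathcal G_i$ be generated by $Z_{i+1},\dots,Z_{m_j}$ and their labels, and let $I_i$ be the set of the $i$ remaining labels. Given $\mathcal G_i$, the remaining responses are independent, each being conditioned to exceed $Z_{i+1}$. Hence $C_i$ has conditional hazard rate
$$
r_i(v)=\frac1i\sum_{l\in I_i}\frac1{g(Z_{i+1}e^{v/i},x_l)}, \tag{5}
$$
and the variables $F_i=\int_0^{C_i}r_i(v)dv$ are independent standard exponentials.

The variables $U_l=\bar F(Y_l,x_l)$ are independent and uniform. With probability tending to one, those in the window all exceed $m^{-2}$. Since $h^\alpha\log m\to0$, (A.2) then gives $\bar F(Y_l,t)=U_l(1+o(1))$ uniformly over $Y_l\ge y_0$. For $Y_l<y_0$, both quantities are bounded away from zero. As $\bar k=o(m)$, it follows that $\bar F(Z_{i+1},t)=U_{(i+1)}(1+o_P(1))$ uniformly in $i\le\bar k$, where $U_{(1)}<U_{(2)}<\dots$ are the order statistics.

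This quantity is $(1+o_P(1))i/m_j$ uniformly for $\log m\le i\le\bar k$, and it is $O_P(m^{-1}\log m)$ for smaller $i$. Also, when $Z_{i+1}\ge y_0$,
$$e^{-2v/(\gamma i)}\le\bar F(Z_{i+1}e^{v/i},t)/\bar F(Z_{i+1},t)\le1.$$
Put $\delta_i=N^{-1/2}(1+(i/N)^\beta)$. By (A.1), (A.2) and (B), there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one,
$$
1/r_i(v)\in[\gamma/2,2\gamma],\qquad |1/r_i(v)-\mu_i|\le\varepsilon_n\delta_i(1+v)\qquad(i\le\bar k,\ v\ge0). \tag{6}
$$

(i) Let $1-\chi_i$ be the Hellinger affinity between the law of $C_i$ given $\mathcal G_i$ and the exponential law with mean $\mu_i$. On the event (6),
$$
\chi_i=\frac12\int_0^\infty\big(r_i(v)^{1/2}-\mu_i^{-1/2}\big)^2\exp\Big(-\frac12\int_0^v(r_i+\mu_i^{-1})\Big)dv\le K\varepsilon_n^2\delta_i^2 .
$$
Thus $\sum_{i\le AN}\chi_i\to0$ in probability.

Generate the sample from below, drawing at step $i$ first $C_i$ and then the label of $Z_i$. Let $P''$ be the law obtained when $C_i$ is drawn from the exponential law at all steps $i\le AN$. Given $\eta\in(0,1)$, let $P'$ be obtained by making this replacement only from the first step at which $\chi_{AN}+\dots+\chi_i>\eta$. The true law is within $\mathbb P(\sum\chi_i>\eta)$ of $P'$ in total variation. Along every path, the product of the conditional affinities of $P'$ and $P''$ is at least $1-\eta$. Their affinity is an average of these products, so their distance is at most $\sqrt{2\eta}$. This proves (i).

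(ii) On the event (6),
$$|C_i-\mu_iF_i|=\Big|\int_0^{C_i}(1/r_i-\mu_i)r_i\Big|\le K\varepsilon_n\delta_i(F_i+F_i^2).$$
The Hájek–Rényi inequality and the convergence of $\int_0^\infty(s^{1/4}+s)^{-2}ds$ show that $\sum_{i\le k}\mu_i(F_i-1)=O_P(\sqrt N)(s^{1/4}+s)$ uniformly in $k\le \bar k$. Together with the strong law of large numbers, this gives
$$
N^{-1/2}R_k=\frac{\lambda+o_P(1)}{1+\beta}s^{1+\beta}+O_P(1)(s^{1/4}+s)
$$
uniformly in $1\le k\le\bar k$. It remains to use $\hat\gamma_k^H-\gamma=R_k/k$ and (3). ∎

Under $Q_0$, we have $C_i^j=\gamma_jF_i^j$, and a single infinite sequence can be used for all $n$. By the Komlós–Major–Tusnády theorem [15], it can be constructed with a Brownian motion $W$ so that, almost surely,
$$
R_k=\boldsymbol\gamma W(k)+O(\log k),\qquad kD_k=\boldsymbol\gamma\widetilde W(k)+O(\log^2k). \tag{7}
$$
The second relation follows from the first and (3), since $W(k)=O(\sqrt{k\log k})$ and the oscillation of $W$ on $[k,k+1]$ is $O(\log k)$. We write $G_N(s)=R_{\lfloor Ns\rfloor}/\sqrt N$ for $s\in[0,A]$.

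The last lemma shows that, for one window, the near zeros of $D_k$ have the void probabilities of a Cox process.

**Lemma 3.** *Let $q=1$ and $\gamma_1=1$, and let $L$ be the local time at zero of $\widetilde W$. Let $\vartheta$ be a step function on $[0,A]$, and let $\psi\ge0$ be bounded with finitely many discontinuities. Put $E_k=\{|kD_k|\le\psi(k/N)/\sqrt N\}$, $\Theta_N=\int\vartheta\,dG_N$ and $\Theta=\int\vartheta\,dW$. Under $Q_0$,*
$$
\mathbb E\Big[e^{\mathrm i\Theta_N}\prod_{k=2}^{AN}(1-\mathbb I_{E_k})\Big]\to\mathbb E\Big[e^{\mathrm i\Theta}\exp\Big(-2\int_0^A\psi\,dL\Big)\Big].
$$

**Proof** – Expand the product. For $0=k_0<k_1<\dots<k_r$, Lemma 1 gives
$$\mathbb P(E_{k_1}\cap\dots\cap E_{k_r})\le K^r\prod_{l=1}^r\big(N(k_l-k_{l-1})\big)^{-1/2}. \tag{8}$$
By comparison with a Dirichlet integral, the sum of these bounds over all $r$-tuples is at most $K^r/\Gamma(1+r/2)$. We may therefore take the limit for each $r$ separately. For fixed $r$, the tuples with a gap $k_l-k_{l-1}\le\eta N$ contribute $O(\sqrt\eta)$.

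Let $k_l/N\to s_l$, with $0=s_0<s_1<\dots<s_r$, and consider the complex measure $\mathbb E[e^{\mathrm i\Theta_N};(k_lD_{k_l}/\sqrt N)_l\in dx]$. By (7), its Fourier transform $\phi_N(u)$ converges to that of $\mathbb E[e^{\mathrm i\Theta};(\widetilde W(s_l))_l\in dx]$. The latter measure has a continuous density $\varphi_s$, with $|\varphi_s|\le\prod_l(s_l-s_{l-1})^{-1/2}$. Setting $w_{i,k}=0$ for $i>k$, we have
$$
|\phi_N(u)|=\prod_i\Big(1+\frac1N\Big(\vartheta(i/N)+\sum_lu_lw_{i,k_l}\Big)^2\Big)^{-1/2}.
$$

To dominate $\phi_N$, let $J_l$ consist of the last $\lfloor\eta N\rfloor$ integers up to $k_l$, with $\eta$ small. For $i\in J_l$, the weight $w_{i,k_{l'}}$ is zero if $l'<l$, at least $1/2$ if $l'=l$, and bounded in modulus by some $K_1$ if $l'>l$. Choose $l$ to maximize $(4K_1+1)^l|u_l|$. Then $\sum_{l'>l}|u_{l'}|\le|u_l|/(4K_1)$, so that
$$\Big|\sum_{l'}u_{l'}w_{i,k_{l'}}\Big|\ge|u_l|/4\ge c|u|\qquad(i\in J_l).$$
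For large $|u|$ and $N$, it follows that
$$|\phi_N(u)|\le(1+c|u|^2/N)^{-\lfloor\eta N\rfloor/2}\le K|u|^{-2r}.$$
By Fourier inversion, the densities converge uniformly to $\varphi_s$. Hence
$$N^r\,\mathbb E\Big[e^{\mathrm i\Theta_N}\prod_l\mathbb I_{E_{k_l}}\Big]\to\varphi_s(0)\prod_l2\psi(s_l)$$
at continuity points of $\psi$. By (8), the sum over $r$-tuples converges to
$$
\int_{0<s_1<\dots<s_r<A}\varphi_s(0)\prod_l2\psi(s_l)\,ds=\frac1{r!}\,\mathbb E\Big[e^{\mathrm i\Theta}\Big(2\int_0^A\psi\,dL\Big)^r\Big].
$$
For the last identity, expand the $r$th power of $\varepsilon^{-1}\int_0^A\psi(s)\,\mathbb I\{|\widetilde W(s)|\le\varepsilon\}ds$ and let $\varepsilon\to0$. This variable tends almost surely to $2\int\psi\,dL$, and its moments are bounded because of the bound on $\varphi_s$. The same bound, with $\vartheta=0$, allows us to sum the series in $r$ under the expectation. ∎

### 5.2. Proofs of main results

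Let $\hat k_A$ minimize $\|D_k\|$ over $2\le k\le AN$. Since $\lambda\ne0$, comparing with $k=N$ in Lemma 2(ii) gives
$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb P(\hat k\ne\hat k_A)=0. \tag{9}$$
By Lemma 2(i), it is enough to study $\hat k_A$ under $Q_\lambda$. A Taylor expansion shows that, under $Q_0$,
$$
\log\frac{dQ_\lambda}{dQ_0}=\sum_j\Big(\frac{\lambda_j}{\gamma_j^2}\int_0^As^\beta dG_N^j(s)-\frac{\lambda_j^2}{2\gamma_j^2}\int_0^As^{2\beta}ds\Big)+o_P(1). \tag{10}
$$
After an integration by parts, the main term is a continuous functional of $G_N$. Its limit is the Cameron–Martin log-density of $G$ with respect to $\boldsymbol\gamma W$ on $[0,A]$. In particular, $Q_\lambda$ is contiguous to $Q_0$.

**Proof of Theorem 1** – Define $S_A$ like $S$, with $(0,A]$ in place of $(0,\infty)$. It suffices to show that, under $Q_0$ and with $\lambda=0$ in the limit,
$$(G_N,\hat k_A/N)\xrightarrow{d}(G,S_A). \tag{11}$$
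Indeed, by (10) and Le Cam's third lemma [20, Theorem 6.6], the limit under $Q_\lambda$ is obtained by weighting this law with the Cameron–Martin density. This restores the drift of $G$ and leaves the conditional law of $S_A$ given $G$ unchanged. With the drift, $\|X(s)\|/s\to\infty$ as $s\to\infty$, so $(G,S_A)$ tends to $(G,S)$ in total variation as $A\to\infty$. The theorem then follows from (9) and the identity $\sqrt N(\hat\gamma_k^H-\boldsymbol\gamma)=G_N(k/N)/(k/N)$.

(i) Let $q\ge3$. By (7), $\sqrt ND_{\lfloor Ns\rfloor}$ converges in distribution to $X(s)/s$, uniformly on each $[\varepsilon,A]$ and jointly with $G_N$.

Almost surely, no $D_k$ vanishes, and $\|\widetilde W(s)\|\ge s^{1/4}$ for large $s$ by the Dvoretzky–Erdős theorem [7]. Hence (7) gives a random $\zeta>0$ such that $\|D_k\|\ge\zeta\|\widetilde W(k)\|/k$ for all $k\ge2$. By time inversion and scaling,
$$
\sqrt N\inf_{s\le\varepsilon N}\|\widetilde W(s)\|/s\overset d=\varepsilon^{-1/2}\inf_{u\ge1}\|W(u)\|, \tag{12}
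$$
and the last infimum is positive. Thus $\lim_{\varepsilon\to0}\limsup_n\mathbb P(\hat k_A\le\varepsilon N)=0$. Time inversion also shows that $\|X(s)\|/s\to\infty$ as $s\to0$. So (11) follows from the continuous mapping theorem once the minimizer is known to be unique.

For uniqueness, it suffices to show that the minima over two disjoint intervals $[a,b]$ and $[a',b']$, with $0<a<b<a'<b'$ rational, differ almost surely. Condition on the path up to time $b$ and on $\Delta(s)=X(s)-X(a')$, $s\ge a'$. The first minimum is then a constant $v>0$, and $X(a')$ has a density. The second minimum is $\Phi(X(a'))$, where
$$\Phi(z)=\min_{a'\le s\le b'}\|z+\Delta(s)\|/s.$$
If $\Phi(z)=v$, with the minimum attained at $s$, then $z$ lies on the boundary of the open cube with center $-\Delta(s)$ and radius $vs$, on which $\Phi<v$. Thus no point of $\{\Phi=v\}$ is a density point of this set. By Lebesgue's density theorem, the set is null.

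(ii) Let $q=1$. By scaling, take $\gamma_1=1$. Fix $a\in(0,A)$ and apply Lemma 3 with $\psi(s)=z_1s$ on $[0,a]$ and $\psi(s)=z_2s$ on $(a,A]$, for arbitrary $z_1,z_2\ge0$. Since $G_N$ is tight, the variables
$$N^{3/2}\min_{2\le k\le aN}|D_k|\qquad\text{and}\qquad N^{3/2}\min_{aN<k\le AN}|D_k|$$
converge in $[0,\infty]^2$, jointly with $G_N$. Given $W$, their limits are independent exponential variables with rates $2\int_0^as\,dL(s)>0$ and $2\int_a^As\,dL(s)\ge0$. Ties have probability zero, and the first is the smaller with conditional probability $\int_0^as\,dL\big/\int_0^As\,dL$. This proves (11). ∎

**Proof of Theorem 2** – We first work under $Q_0$, and write $|\cdot|$ for the Euclidean norm.

*Reduction to a linear Brownian motion.* By Lemma 1, $\mathbb P(\|kD_k\|\le1/\log k)\le K/(k\log^2k)$. Hence $\|kD_k\|>1/\log k$ for all large $k$, almost surely. Combined with (7), this yields
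$$
\log\|kD_k\|=\log^+|\widetilde W(s)|+O(\log\log k)\quad\text{for } |s-k|\le1. \tag{13}
$$
The skew-product representation provides a linear Brownian motion $\theta$ such that
$$\log|\widetilde W(s)|=\log|\widetilde W(1)|+\theta\Big(\int_1^s|\widetilde W|^{-2}\Big).$$
The laws of the iterated logarithm of Khintchine and Chung give $\log\max_{[1,s]}|\widetilde W|\sim\frac12\log s$.

Let $\ell=\frac12\log N$, let $\theta_N(u)=\theta(\ell^2u)/\ell$, and let $M_N$ be the running maximum of the Brownian motion $\theta_N$. Put $u=\ell^{-2}\int_1^s|\widetilde W|^{-2}$ and $k=\max(2,\lceil s\rceil)$. Almost surely, uniformly in $1\le s\le AN$,
$$
\frac{\log k}{\log N}=M_N(u)+o(1),\qquad-\frac{\log\|D_k\|}\ell=2M_N(u)-\theta_N^+(u)+o(1). \tag{14}
$$

*The selected level.* The levels $a$ and depths $y$ of the excursions of $\theta_N$ below its maximum form a Poisson process with intensity $da\,y^{-2}dy$. On such an excursion, the maximum of $2M_N-\theta_N^+$ is $a+\min(a,y)$, which we call its score. Outside the excursions, $2M_N-\theta_N^+=M_N$. Let $\Xi_N$ be the supremum of the scores with $a\le1$. For $1<z<2$,
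$$
\mathbb P(\Xi_N\le z)=\exp\Big(-\int_{z/2}^1\frac{da}{z-a}\Big)=2-\frac2z .
$$
Thus $\Xi_N>1$ almost surely, and $\Xi_N$ is attained by a unique excursion, at a level $V_N\in(1/2,1)$.

On bounded sets of levels, only finitely many excursions exceed any given positive depth, and none occurs at level $1$. So there is a random $\eta>0$, whose law does not depend on $N$, such that $V_N\le1-\eta$ and
$$2M_N-\theta_N^+\le\Xi_N-\eta\quad\text{on }\{M_N\le1+\eta\}$$
outside the best excursion. At $s=AN$, we have $M_N(u)\to1$. Therefore (14) implies
$$
\frac{\log\hat k_A}{\log N}=V_N+o_P(1),\qquad\frac{\log\|D_{\hat k_A}\|}{\log N}=-\frac{\Xi_N}2+o_P(1). \tag{15}
$$
By Mecke's formula, the density of $V_N$ at $a\in(1/2,1)$ is
$$
\int_0^\infty\mathbb P\big(\Xi_N\le a+\min(a,y)\big)\frac{dy}{y^2}=\int_1^{2a}\frac{2\,dz}{z^2(z-a)}.
$$
Integrating in $a$ and substituting $x=2(1-v/z)$, we obtain
$$
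\mathbb P(V_N\le v)=\int_1^{2v}\frac2{z^2}\log\frac z{2(z-v)}\,dz=-\frac1v\int_{2-2v}^1\log x\,dx,
$$
which is (2).

*The estimation error.* We claim that, for each $\varepsilon\in(0,1/4)$, almost surely,
$$|\widetilde W(s)|+|W^j(s)|\ge s^{1/2-\varepsilon}\quad\text{for all large } s. \tag{16}$$
The vector $(\widetilde W(s),W^j(s))$ has three independent $\mathcal N(0,s)$ coordinates. At $s_l=l^{1/(2\varepsilon)}$, the left side of (16) is therefore below $s_l^{1/2-\varepsilon}\log^2l$ with probability $O(l^{-3/2}\log^6l)$. The oscillations of both processes on $[s_l,s_{l+1}]$ are almost surely $O(s_l^{1/2-\varepsilon}\log l)$. The Borel–Cantelli lemma gives (16).

By (15), $\log\|\hat k_AD_{\hat k_A}\|/\log\hat k_A=1-\Xi_N/(2V_N)+o_P(1)$, and $1-\Xi_N/(2V_N)<1/2$. In view of (7), the probability that $|\widetilde W(\hat k_A)|\le\frac12\hat k_A^{1/2-\varepsilon}$ tends to one as $n\to\infty$ and then $\varepsilon\to0$. On this event, for large $\hat k_A$, (16) gives $|W^j(\hat k_A)|\ge\frac12\hat k_A^{1/2-\varepsilon}$. The law of the iterated logarithm provides the matching upper bound. Using (7) again,
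$$\log|R^j_{\hat k_A}/\hat k_A|=\big(-\tfrac12+o_P(1)\big)\log\hat k_A .$$
This is the stated convergence for $\hat k_A$ under $Q_0$.

*Change of measure.* By (15), $\hat k_A\le N/\log N$ with probability tending to one under $Q_0$, and hence under $Q_\lambda$ by contiguity. We may thus replace $\hat k_A$ by the minimizer over $k\le N/\log N$. The likelihood ratio of the corresponding spacings tends to one, by the expansion used in (10). The same limit therefore holds under $Q_\lambda$, and (9) concludes the proof. ∎

**Proof of Corollary 1** – The argument leading to (12) also applies to $R_k/k$, with $W$ in place of $\widetilde W$. Lemma 2(ii) excludes large $k$ from the oracle minimum. As in the proof of Theorem 1, the ratio thus converges in distribution to
$$\frac{\|G(S)\|/S}{\inf_{s>0}\|G(s)\|/s}.$$

By symmetry, take $\lambda_1>0$. Let $\tau=\beta/(1+\beta)$ and $e_q=\sqrt{2\log q}$. Substitute $s=\sigma u$, where $\lambda_1\sigma^{\beta+1/2}=(1+\beta)\gamma_1e_q$. Up to a common factor, $\|X(s)\|/s$ and $\|G(s)\|/s$ have the joint law of
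$$
\max_j\Big|\frac{\widetilde W^j(u)}{e_qu}+\tau u^\beta\Big|\qquad\text{and}\qquad\max_j\Big|\frac{W^j(u)}{e_qu}+u^\beta\Big| .
$$
For fixed $u$, $\max_j(\pm W^j(u))/e_q\to\sqrt u$ in probability. On a given interval of length $\delta$, no coordinate moves by more than $2e_q\sqrt\delta$ from its initial value, with probability tending to one. The same holds for $\widetilde W$. Hence the two processes converge in probability, locally uniformly on $(0,\infty)$, to $u^{-1/2}+\tau u^\beta$ and $u^{-1/2}+u^\beta$.

A single coordinate suffices to exclude large $u$ from both minimizations. Small $u$ are excluded by (12), provided that $e_q^{-1}\inf_{u\ge1}\|W(u)\|$ is bounded away from zero in probability. To check this, keep the three coordinates which are largest at time $1$. They form a three-dimensional Brownian motion starting at distance at least $e_q$ from the origin, with probability tending to one. It then enters the Euclidean ball of radius $\varepsilon e_q$ with probability at most $\varepsilon$.

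The minimizer of $u^{-1/2}+\tau u^\beta$ is $u_\tau=(2\beta\tau)^{-2/(1+2\beta)}$. The ratio therefore tends to
$$\frac{u_\tau^{-1/2}+u_\tau^\beta}{u_1^{-1/2}+u_1^\beta}=\tau^{1/(1+2\beta)}\,\frac{2\beta+1/\tau}{2\beta+1},$$
as stated. ∎

**Proof of Theorem 3** – Consider one window. Under (C.1), the rate (5) is the average $r_i$ of $1/\gamma(x_l)$ over $l\in I_i$. The minimum of independent exponential variables is independent of its label. This gives the classical representation $C_i=F_i/r_i$, with $(F_i)$ independent of $(I_i)$, see [16].

The label $l$ leaves $I_i$ with probability $1/(ir_i\gamma(x_l))$, and then $r_{i-1}-r_i=(r_i-1/\gamma(x_l))/(i-1)$. If $v_i\le Kh^{2\alpha}$ is the empirical variance of $1/\gamma(x_l)$ over $I_i$, we get
$$
|r_{i-1}-r_i|\le\frac{Kh^\alpha}{i-1},\qquad\mathbb E(r_{i-1}-r_i\mid\mathcal G_i)=-\frac{v_i}{(i-1)r_i}. \tag{17}
$$
Separating the drift from the martingale part gives, for $i\le k$,
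$$\mathbb E|r_i-r_k|\le Kh^{2\alpha}\big(1+\log(k/i)\big)+Kh^\alpha i^{-1/2}.$$
By (4), it follows that
$$
D_k=\frac1k\sum_iw_{i,k}\Big(\frac1{r_i}-\frac1{r_k}\Big)+\frac1k\sum_iw_{i,k}\frac{F_i-1}{r_i}=O_P(h^{2\alpha}+k^{-1/2}).
$$
Take $h_*=n^{-1/(p+4\alpha)}$ and $k=\min_jm_j(h_*)-1$. This shows that the minimum of the criterion is $O_P(h_*^{2\alpha})$.

On the other hand, Lemma 1, applied given the labels, yields $\mathbb P(\|D_k\|\le z)\le(Kz\sqrt k)^q$ for every $h\le h_0$. As $h$ varies, there are at most $n+1$ different families of windows. Fix $\kappa'\in(\kappa,\kappa_q)$. The probability that some pair with $k\le n^{\kappa'}$ has $\|D_k\|\le h_*^{2\alpha}\log n$ is at most
$$Kn^{1+\kappa'(1+q/2)}(h_*^{2\alpha}\log n)^q\to0.$$
With probability tending to one, we thus have $\hat k>n^{\kappa'}$, and $\hat h\ge cn^{-(1-\kappa')/p}$ by (C.2). This proves the first assertion.

For the second, consider the first window with $h\ge cn^{-(1-\kappa')/p}$. By (C.2), at least half of its points lie outside $B(t_1,\eta h)$ for some fixed $\eta>0$. Hence the average of $1/\gamma(x_l)$ over the whole window satisfies $r_{m_1}\le1/\gamma_1-2c_1h^\alpha$ for some $c_1>0$. The drift in (17) is nonpositive, so Azuma's inequality gives
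$$\mathbb P(r_i>1/\gamma_1-c_1h^\alpha)\le e^{-ci}.$$
With probability tending to one, we therefore have $1/r_i\ge\gamma_1+ch^\alpha$ for all these $h$ and all $i\ge\log^2n$. Besides, $1/r_i\ge\gamma_1$ for every $i$.

Bernstein's inequality, given the labels, and a union bound show that $|k^{-1}\sum_{i\le k}(F_i-1)/r_i|\le k^{-1/2}\log n$ for all these $h$ and all $k\ge n^{\kappa'}$, with probability tending to one. On these events,
$$\hat\gamma_1-\gamma_1\ge cn^{-\alpha(1-\kappa')/p}-n^{-\kappa'/2}\log n .$$
The first term dominates because $\kappa'>2\alpha/(p+2\alpha)$, and the result follows from $\kappa'>\kappa$. ∎
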